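# A Dichotomy for Bounded and Layered Dominance Norms of Multiple Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominance norm combines several signals in a data stream by applying a function $g$ to the values seen at each index and adding the results. Cormode and Muthukrishnan showed that poly-logarithmic space suffices when $g$ is the maximum, while the minimum and the median need linear space. We ask how far their positive result extends.

Fix $g\ge 0$, where indices may be absent from the stream and then contribute zero. Let $\Lambda$ be the lattice generated by the multisets on which $g$ vanishes. If $g$ is positive somewhere on $\Lambda$, we prove that any $p$-pass approximation on a domain of size $N$ needs $\Omega(N/p)$ bits, even without deletions and in random order. In one pass over an arbitrarily ordered stream, $\Omega(N)$ bits are needed for every factor below $\rho(g)$, the supremum of the ratios of $g$ at multisets congruent modulo $\Lambda$.

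These are the only obstacles for two classes of norms. The first has a finite alphabet, with the nonzero values of $g$ between positive constants. The second consists of layered norms, such as means and combinations of order statistics, of a fixed number of signals with large integer values. For both, if the first obstacle is absent, poly-logarithmic space achieves the factor $(1+\epsilon)\rho$ in one pass and $1+\epsilon$ in two.

## 1 Introduction

A monitor often receives several readings for the same address or account, mixed among the readings for many others. Cormode and Muthukrishnan [7] proposed to summarize such data by *dominance norms*, of which the main example is $\sum_i\max_j a_{i,j}$. They gave small-space algorithms for this norm. They also showed that replacing the maximum by the minimum, median, mean or mode makes the problem hard.

These examples do not reveal the rule. Consider three signals and the norm

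$$\sum_i\Big(\max_j a_{i,j}-\operatorname{median}_j a_{i,j}+\lambda\min_j a_{i,j}\Big).$$

For $\lambda=0$ it has no approximation in sublinear space. For $\lambda=1$ it has a $(1+\epsilon)$-approximation in poly-logarithmic space. For $\lambda=5$, one pass achieves $5+\epsilon$ in poly-logarithmic space, and every factor below $5$ needs linear space. All three facts follow from one criterion, which depends on the integer combinations of the inputs that contribute zero.

The algorithm suggested by this criterion is a simple linear sketch. The main work is to show that nothing else helps, even when the stream is short, free of deletions and randomly ordered. Reductions from two-party problems cannot do this in general: Section 4 gives a norm that needs linear space, although two parties can always test it for zero with logarithmic communication.

### 1.1 Data Stream Model

The stream consists of $n$ tuples $(i,\sigma)$, where $i\in[N]$ is an index and $\sigma$ is a letter from an alphabet $\Sigma$. In [7] a letter is a value $a_{i,j}\in\{0,\dots,M\}$. It may also carry the name $j$ of its signal. The *record* $x_i$ is the multiset of letters that arrive with index $i$. We regard records as finitely supported vectors in $\mathbb Z^\Sigma$, and write $|x|$ for the size of $x$ and $0$ for the empty record.

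The *space* of an algorithm is the number of bits it keeps between tuples. A $c$-approximation of $G$ is a number in $[G,cG]$, and algorithms succeed with probability $2/3$ unless stated otherwise. The order is arbitrary by default. In the *random order* model, the tuples are permuted uniformly once, every pass sees that order, and the success probability includes the permutation. Our lower bounds allow fresh coin tosses and a free read-only random string.

### 1.2 Dominance Norms and Their Zeros

An *aggregator* is a function $g:\mathcal P\to\mathbb R_{\ge0}$ on a set $\mathcal P$ of *admissible* records, with $0\in\mathcal P$ and $g(0)=0$. For example, $\mathcal P$ may consist of the records of size at most $k$. All final records are promised to be admissible, and we wish to estimate

$$\operatorname{dom}_g=\sum_i g(x_i).$$

The aggregator is fixed as $N$ grows, and implied constants depend on it.

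**Definition 1.** *A* zero *of $g$ is an admissible record $z$ with $g(z)=0$. Let $\Lambda$ be the group of integer combinations of zeros. We call $g$* closed *if it vanishes on $\mathcal P\cap\Lambda$, and we set*

$$\rho(g)=\sup\{g(x)/g(y): x,y\in\mathcal P,\ x-y\in\Lambda\},$$

*where $0/0=1$ and $a/0=\infty$ for $a>0$.*

We call $g$ *bounded* if, after scaling, its nonzero values lie in $[1,C]$ for a constant $C$. This holds whenever $\mathcal P$ is finite. It also holds for every norm that counts the indices having some property.

Norms such as max-dominance grow with the values, and we treat them by layers. Fix $k$ and admit all records of size at most $k$, or with at most one value from each of $k$ named signals. Let $x^{(t)}$ be obtained from $x$ by replacing each value by $1$ if it is at least $t$, and by $0$ otherwise. A *layered* aggregator has the form

$$g(x)=\sum_{t=1}^M h(x^{(t)}),$$

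where the *base* $h$ is an aggregator on $0/1$ values that vanishes on records containing no $1$. The maximum, minimum, mean and quantiles are all layered. For a layered norm, closedness and $\rho$ refer to its base.

### 1.3 Our Results

1. For every aggregator that is not closed, deciding whether $\operatorname{dom}_g=0$ in $p$ passes needs $\Omega(N/p)$ bits, even in random order (Theorem 2). This is our main result. For finite $\mathcal P$ it is tight up to an additive $O(\log N)$.
2. For every aggregator and every constant $c<\rho(g)$, a one-pass $c$-approximation needs $\Omega(N)$ bits (Theorem 3). The same holds in random order for a sufficiently small constant failure probability.
3. For closed, bounded aggregators on a finite alphabet, poly-logarithmic space gives the factor $(1+\epsilon)\rho(g)$ in one pass and $1+\epsilon$ in two (Theorem 1). The same factors hold for closed layered norms of a fixed number of signals, with space and time per tuple poly-logarithmic in $N$ and $M$ (Corollary 1).

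For the two classes in item 3, this determines the best constant factor attainable in sublinear space with any constant number of passes, up to an arbitrarily small $\epsilon$. The algorithms support deletions, and the lower bounds use none.

### 1.4 Related Work

Later work on max-dominance gave algorithms based on range-efficient distinct counting [13] and max-stable distributions [15]. For two signals, Guha, Indyk and McGregor [10] showed that a sketchable divergence must be approximately invariant under shifts.

The closest line of work classifies sums $\sum_i g(f_i)$ with a single frequency per index. Braverman and Ostrovsky [4] treated increasing functions. Braverman, Chestnut, Woodruff and Yang [3] treated nearly all functions that are positive away from the origin. A function of one variable with another zero was known to be tractable only if it is periodic (see [3, Section 3]), which corresponds to a one-letter alphabet here.

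The idea that integer combinations cause hardness appears in the ShortLinearCombination problem of [3], which is stated for a single signed frequency. That paper also encodes several variables in one, a reduction that carries algorithms over to several signals but not lower bounds. Wang [16] and Pettie and Wang [14] give sketches for broad families of functions, the latter in several variables. We know of no earlier necessary and sufficient condition for a general number of signals.

With unrestricted deletions, the lattice $\Lambda$ is to be expected, since algorithms can then be converted to linear sketches [12]. That conversion does not apply to our streams, and it can fail for restricted streams [11]. A similar closure condition appears in the sparsification of constraint satisfaction problems [6].

Our algorithm is standard distinct sampling [8, 9], carried out in a quotient group. Lemmas 1–3 adapt the information-theoretic treatment of set disjointness [1], and the random allocation of tuples to segments follows [5]. The principal new step is the stopping-time argument of Section 3.4.

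## 2 Closed Norms Using Sampling in a Quotient Group

Uniform sampling of indices fails because nearly all records may be zeros of $g$. Adding letters modulo $\Lambda$ makes those records disappear.

**Theorem 1.** *Let $g$ be a closed, bounded aggregator on a finite alphabet, and let $0<\epsilon<1/2$. With $O(\epsilon^{-4}\log^2N\log n)$ bits, one can compute a $(1+\epsilon)\rho(g)$-approximation of $\operatorname{dom}_g$ in one pass, and a $(1+\epsilon)$-approximation in two passes.*

*Proof.* The group $\Gamma=\mathbb Z^\Sigma/\Lambda$ is a fixed finitely generated abelian group, so a sum of $n$ letters in $\Gamma$ takes $O(\log n)$ bits. Call $i$ *live* if $x_i\notin\Lambda$. Since $g$ is closed, the live indices are exactly those with $g(x_i)>0$.

Put $d=\lceil\log_2N\rceil$, $K=\lceil60C/\epsilon^2\rceil$ and $b=\lceil\log_2(60K^2)\rceil$. Hash the indices by a uniformly random affine map $\mathbb F_2^d\to\mathbb F_2^{d+b}$, whose values are pairwise independent. An index belongs to *level* $\ell\in\{0,\dots,d\}$ if its first $\ell$ hash bits vanish. Its last $b$ hash bits name its *bucket*.

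For each level and bucket, keep the sum in $\Gamma$ of the letters of its indices. Keep $d$ further sums, the $r$th restricted to indices whose own $r$th bit is $1$. If a bucket has exactly one live index $i$, these sums reveal both $i$ and $x_i+\Lambda$. The space is as claimed. At the end, select the highest level with at least $K$ nonzero buckets, or level $0$ if there is none.

Let $\mu_\ell$ be the expected number of live indices on level $\ell$. Let $\ell_0$ and $\ell_1$ be the first levels with $\mu_\ell\le4K$ and $\mu_\ell\le K/2$, respectively. By Chebyshev's inequality, except with probability $4/K$, level $\ell_1$ has fewer than $K$ live indices, and level $\ell_0$ has at least $K$ if $\ell_0>0$. Two live indices on level $\ell_0$ share a bucket with probability at most $8K^2/2^b\le8/60$. The levels are nested. Outside these bad events, the selected level therefore has no collision, and it is either level $0$ or one of the at most three levels in $[\ell_0,\ell_1)$.

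Fix weights $f_i\in[1,C]$ for the live indices. On level $\ell$, the sum of the sampled weights times $2^\ell$ is an unbiased estimate of $\sum_i f_i$. It is exact for $\ell=0$, and has relative variance at most $C/\mu_\ell\le2C/K$ for $\ell<\ell_1$. So all candidate levels have relative error at most $\epsilon$, except with probability $6/60$. The total failure probability is below $1/3$.

In one pass, take $f_i$ to be the supremum of $g$ over $\mathcal P\cap(x_i+\Lambda)$. It lies between $g(x_i)$ and $\rho(g)g(x_i)$. With two passes, collect the records of the sampled live indices and take $f_i=g(x_i)$. Dividing the estimate by $1-\epsilon$ and rescaling $\epsilon$ completes the proof. □

**Corollary 1.** *For a layered norm of a fixed number of signals with closed base $h$, one pass gives the factor $(1+\epsilon)\rho(h)$ and two passes give $1+\epsilon$. Space and time per tuple are $\operatorname{poly}(1/\epsilon,\log NM)$.*

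*Proof.* Apply Theorem 1 to $h$ on the indices $(i,t)\in[N]\times[M]$. A value $a$ at index $i$ adds the letter $1$ for $t\le a$ and the letter $0$ for $t>a$. Split these ranges into $O(\log M)$ dyadic intervals. The members of one interval that contribute to a given stored sum are the solutions of a linear system over $\mathbb F_2$. Gaussian elimination counts them, as in range-efficient distinct counting [2]. □

Other aggregators on large values can be handled non-uniformly.

**Corollary 2.** *Let $g$ be closed and bounded on a countable alphabet, with admissible records of size at most $k$. On streams using the first $M\ge2$ letters, Theorem 1 holds with space multiplied by $O(k\log M)$, given a read-only table depending on $g$, $M$ and $n$.*

*Proof.* Choose a Haar-random homomorphism $\theta:\mathbb Z^M\to\mathbb R/\mathbb Z$ vanishing on $\Lambda\cap\mathbb Z^M$. If $x-y\notin\Lambda$, then $\theta(x-y)$ is uniform on a nontrivial closed subgroup. It is thus at distance at least $1/6$ from $0$ with probability at least $1/2$. There are at most $(M+1)^k$ records, so some $O(k\log M)$ homomorphisms separate all incongruent pairs in this sense.

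Tabulate their values on the letters to precision $1/(20n)$, and add these in place of elements of $\Gamma$. Each sum has error at most $1/20$ in each coordinate. A sum with no live index is therefore recognized as zero, and a sum with one live index determines its coset. The proof of Theorem 1 uses nothing more. □

## 3 Hardness via Two Guards

We hide one record of interest among many zeros of $g$. Neither boundedness nor a finite alphabet is assumed in this section.

### 3.1 Placements and Switches

Divide the stream into $L$ consecutive segments. A *placement* $w=(w_1,\dots,w_L)$ of a record $x$ is a list of multisets with sum $x$, one for each segment. It is *simple* if each segment receives at most one letter. Placements are *disjoint* if no segment is used by two of them.

Fix a finite set $Z_0$ of zeros of $g$ containing $0$. Let $\pi$ be the distribution that picks a uniform member of $Z_0$ and sends each of its letters to an independent uniform segment. Every placement of every member of $Z_0$ has probability at least some constant $\gamma\in(0,1)$.

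**The experiment $E(w)$.** Choose $i\in[N]$ uniformly and give it the placement $w$. Give all other indices independent placements from $\pi$. Shuffle each segment uniformly.

If $w$ places an admissible record $x$, the norm is $g(x)$. If $w$ is itself obtained by sending the letters of $x$ to independent uniform segments, then the stream is in uniformly random order given all the records.

Consider a $p$-pass algorithm with $s$ bits. Some intermediate experiments will have an inadmissible record at $i$, so we extend the transitions arbitrarily within the $2^s$ states. A *step* is the processing of one segment in one pass. The *transcript* $\tau$ lists the states after each step, and has $pLs$ bits. We write $P_w$ for probabilities in $E(w)$, and *distance* always means total variation distance.

A *switch* is a pair of placements in the support of $\pi$. Given a list of $m$ switches, we can write

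$$\pi=\frac{\gamma}{m}\sum_{t=1}^m \operatorname{Uniform}(\text{switch }t)+(1-\gamma)\pi_0$$

for some distribution $\pi_0$. Accordingly, each index other than $i$ receives a *label*. With probability $\gamma/m$ the label is $t$, and a fair *bit* selects one side of switch $t$. With probability $1-\gamma$ the label is a placement drawn from $\pi_0$, which the index uses.

Let $\omega$ consist of $i$, these labels, and the algorithm's random string. The joint law of $\omega$ and the bits does not depend on $w$. Put

$$\delta=\sqrt{\frac{2mpLs}{\gamma N}}.$$

**Lemma 1.** *Let $\{u,u'\}$ be one of the switches, and let $B$ denote the bits of all the other switches. The laws of $(\omega,B,\tau)$ in $E(u)$ and $E(u')$ are at distance at most $\delta$.*

*Proof.* Suppose the switch is number $t$. Draw all $N$ indices from $\pi$, and write $b_j$ for the bit of index $j$. Given the labels, the random string and $B$, the bits of the indices labelled $t$ are independent. Their mutual informations with $\tau$ therefore sum to at most $pLs$. Each index has label $t$ with probability $\gamma/m$, so for uniform $i$,

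$$I(b_i;\tau\mid\omega,B,\ i\text{ has label }t)\le\frac{mpLs}{\gamma N}.$$

When $i$ has label $t$, the two values of $b_i$ produce $E(u)$ and $E(u')$. By Pinsker's inequality, the squared distance is at most twice this information. □

**Lemma 2.** *Fix $\omega$ and the bits of some switches. Partition the segments into blocks so that the two sides of each remaining switch agree outside one block. Then each transcript prefix $\alpha$ has conditional probability*

$$P_w(\alpha)=\prod_{\text{blocks }S}q_S^w(\alpha).$$

*The factor $q_S^w$ depends on $w$ only through its restriction to $S$, and on the fixed bits only through switches that use $S$. It equals $1$ on the empty prefix and changes only at steps in $S$.*

*Proof.* Let $q_S^w(\alpha)$ be the probability that every step of $\alpha$ in $S$, started from the preceding listed state, ends in its listed state. This event depends on the unfixed bits, shuffles and coin tosses belonging to $S$, which are independent across blocks. The prefix occurs exactly when all these events do. □

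**Lemma 3.** *Let $u_1,\dots,u_r$ be disjoint placements such that each $\{0,u_j\}$ is a switch. Let $B$ denote the bits of all switches other than these $r$. The laws of $(\omega,B,\tau)$ in $E(0)$ and $E(u_1+\dots+u_r)$ are at distance at most $r\delta$.*

*Proof.* Fix $\omega$ and $B$. Take the segments used by each $u_j$ as a block, and the rest as one more block. Where $P_0(\tau)>0$, set $R_j=P_{u_j}(\tau)/P_0(\tau)$. By Lemma 2, the likelihood ratio of $E(\sum_j u_j)$ to $E(0)$ is $\prod_jR_j$. Hence the conditional distance is

$$\mathbb E_0\Big(1-\prod_jR_j\Big)_+\le\sum_j\mathbb E_0(1-R_j)_+ .$$

The $j$th term is the conditional distance between $E(0)$ and $E(u_j)$. By Lemma 1, its average over $\omega$ and $B$ is at most $\delta$. □

### 3.2 Our Result

**Theorem 2.** *Let $g$ be a fixed aggregator that is not closed. For every $p\ge1$, a $p$-pass algorithm that decides whether $\operatorname{dom}_g=0$ with probability $2/3$ needs $\Omega(N/p)$ bits. This holds for streams of $O(N)$ tuples, without deletions, in uniformly random order. In particular, it holds for approximation within any factor.*

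When $\mathcal P$ is finite, one can collect $\lceil N/p\rceil$ records in each pass and maintain a histogram of the records. This gives the exact answer with $O(N/p+\log N)$ bits.

### 3.3 Idealized Argument

Since $g$ is not closed, there are an admissible $x$ with $g(x)>0$ and nonempty zeros $z_j,z'_j$, repetitions allowed, such that

$$x+z_1+\dots+z_a=z'_1+\dots+z'_b. \tag{1}$$

We would like to say that the algorithm cannot notice any change along the chain

$$x\ \longrightarrow\ x+\sum_j z_j=\sum_j z'_j\ \longrightarrow\ 0 .$$

Lemma 3 justifies the second arrow. It does not justify the first, because it hides the $z_j$ only at an otherwise empty index. The letters of $x$ might tell the algorithm which index to watch, and ruling this out is essentially the theorem itself.

We break the circle by reserving two separate sets of segments for the $z_j$, which we call *guards*. As long as the algorithm has not inspected index $i$ at one guard, the chain through that guard is valid. Then $i$ is hidden, and the algorithm is unlikely to inspect it at the other guard. So neither guard is likely to be inspected first. The proof below makes this precise, with no loss that accumulates over the passes.

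### 3.4 Our Argument

Let $Z_0$ consist of $0$ and the zeros in (1), and take $L=5|x|^2+2\sum_j|z_j|$. We use $m=2(a+b)$ switches, so $\delta=O(\sqrt{ps/N})$.

**Lemma 4.** *For every simple placement $w$ of $x$, the output distributions in $E(w)$ and $E(0)$ are at distance at most $1/10+O(\delta)$.*

*Proof.* For $e\in\{1,2\}$ choose simple placements $u^e_1,\dots,u^e_a$ of $z_1,\dots,z_a$, with all $2a$ of them disjoint from each other and from $w$. Let $u^e=\sum_ju^e_j$, and let $S_e$ be the set of segments it uses. By (1), the simple placement $w+u^e$ can be regrouped as

$$w+u^e=v^e_1+\dots+v^e_b,$$

where the $v^e_j$ are disjoint placements of the $z'_j$.

Take as switches all the pairs $\{0,u^e_j\}$ and $\{0,v^e_j\}$. Let $V_e$ denote the bits of the switches $\{0,v^e_j\}$, $1\le j\le b$, and write $\bar e=3-e$. Lemma 3 gives two facts.

- **(A)** The laws of $(\omega,V_e,\tau)$ in $E(0)$ and $E(u^e)$ are at distance at most $a\delta$.
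- **(B)** The laws of $(\omega,V_e,\tau)$ in $E(0)$ and $E(w+u^{\bar e})$ are at distance at most $b\delta$.

In (B) we may reveal $V_e$ because the regrouping of $w+u^{\bar e}$ uses only the other guard's switches.

**Alarms.** Given $(\omega,V_1,V_2)$, Lemma 2 applies with blocks $S_1$, $S_2$ and the remaining segments. Let $T_e$ be the length of the first prefix $\alpha$ of $\tau$ with

$$q_{S_e}^{u^e}(\alpha)<0.9\,q_{S_e}^{0}(\alpha),$$

and let $T_e=\infty$ if there is none. Write $A_e$ for the event $T_e<\infty$. The switches of guard $\bar e$ do not use $S_e$, so $A_e$ is determined by $(\omega,V_e,\tau)$. Also, a finite $T_e$ is a step in $S_e$, so $T_1$ and $T_2$ cannot be equal and finite.

Since $w$ does not use $S_e$, Lemma 2 gives the following, conditionally on $(\omega,V_1,V_2)$:

$$P_{u^e}(\alpha)\le0.9\,P_0(\alpha)\qquad\text{if }\alpha\text{ ends at step }T_e, \tag{2}$$

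$$P_{w+u^e}(\alpha)\ge0.9\,P_w(\alpha)\qquad\text{if }\alpha\text{ ends before step }T_e. \tag{3}$$

**Alarms are rare in $E(0)$.** Sum (2) over the prefixes ending at $T_e$, which describe disjoint events, and average over the conditioning. This gives $P_{u^e}(A_e)\le0.9P_0(A_e)$. By (A), it follows that $P_0(A_e)\le10a\delta$. Then (B) gives

$$P_{w+u^{\bar e}}(A_e)\le(10a+b)\delta. \tag{4}$$

**Alarms are rare in $E(w)$.** The event $T_e<T_{\bar e}$ is a disjoint union of prefixes that end at $T_e$. Each of them satisfies (3) for guard $\bar e$. Therefore

$$0.9\,P_w(T_e<T_{\bar e})\le P_{w+u^{\bar e}}(T_e<T_{\bar e})\le P_{w+u^{\bar e}}(A_e).$$

If any alarm occurs, one of the two comes strictly first. So (4) yields

$$P_w(A_1\cup A_2)\le3(10a+b)\delta .$$

**The output.** Let $G$ be any event concerning the output. Applying (3) to complete transcripts outside $A_1$, and then (B), we get

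$$0.9\,P_w(G\setminus A_1)\le P_{w+u^1}(G)\le P_0(G)+b\delta .$$

Hence $P_w(G)\le P_0(G)+0.1+(30a+4b)\delta$. □

*Proof of Theorem 2.* Place the letters of $x$ in independent uniform segments. The resulting $w$ fails to be simple with probability at most $|x|^2/(2L)\le1/10$. Both $E(0)$ and this mixture of the $E(w)$ are randomly ordered admissible streams of $O(N)$ tuples, with norms $0$ and $g(x)>0$. A correct algorithm has output distributions at distance at least $1/3$ on them. By Lemma 4 the distance is at most $1/5+O(\delta)$. Thus $\delta=\Omega(1)$, which means $ps=\Omega(N)$. □

### 3.5 Approximation Factor in One Pass

A second pass can separate congruent records outside $\Lambda$, as Theorem 1 shows. We now prove that a single pass cannot.

**Theorem 3.** *Let $g$ be a fixed aggregator and let $1\le c<\rho(g)$ be a constant. A one-pass $c$-approximation of $\operatorname{dom}_g$ with success probability $2/3$ needs $\Omega(N)$ bits on arbitrarily ordered streams of $O(N)$ tuples without deletions. The same holds in random order if the failure probability is at most a positive constant depending on $g$ and $c$.*

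*Proof.* Choose admissible $x,y$ with $x-y\in\Lambda$ and $g(x)>c\,g(y)$. Remove their common part $o$, writing $x=x'+o$ and $y=y'+o$ where $x'$ and $y'$ share no letter. There are nonempty zeros with

$$x'+z_1+\dots+z_a=y'+z'_1+\dots+z'_b. \tag{5}$$

Let $Z_0$ consist of these zeros and $0$. By (5), every letter of $x'$ or $y'$ occurs in a member of $Z_0$.

Let $L-1$ be the size of the multiset (5), and let $W$ be a simple placement of it in the first $L-1$ segments. It decomposes into disjoint placements in two ways,

$$W=w+u_1+\dots+u_a=w'+v_1+\dots+v_b,$$

following the two sides of (5). Let $\hat o$ place all of $o$ in segment $L$. We show that the outputs in $E(w+\hat o)$ and $E(W+\hat o)$ are at distance $O(\sqrt{s/N})$.

Use the switches $\{0,u_j\}$, and one more for each letter placed by $w$. If that letter is $\sigma$, in segment $\ell$, choose $z\in Z_0$ containing $\sigma$. One side of its switch places all of $z$ in segment $L$. The other side moves one copy of $\sigma$ to segment $\ell$.

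Let $\tau^-$ be the transcript of the first $L-1$ segments, which does not depend on the contents of segment $L$. Outside segment $L$, the additional switches are pairs consisting of $0$ and a single letter of $w$. The proof of Lemma 3 therefore applies to them with $\tau^-$ in place of $\tau$. It shows that the laws of $(\omega,\tau^-)$ in $E(0)$ and $E(w+\hat o)$ are at distance at most $|x'|\delta$.

Put $u=\sum_ju_j$, and let $S$ be the set of segments it uses. Given $\omega$ alone, Lemma 2 applies to $S$ and its complement. Define

$$\varphi=\big(1-q_S^u(\tau)/q_S^0(\tau)\big)_+,$$

with $\varphi=0$ if the denominator vanishes. Since $L\notin S$, this is a function of $(\omega,\tau^-)$ with values in $[0,1]$.

By Lemma 2, $\mathbb E_0\varphi$ is the distance between the laws of $(\omega,\tau)$ in $E(0)$ and $E(u)$. It is at most $a\delta$ by Lemma 3. In the same way, the distance between $E(w+\hat o)$ and $E(W+\hat o)$ equals

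$$\mathbb E_{w+\hat o}\,\varphi\le\mathbb E_0\varphi+|x'|\delta\le(a+|x'|)\delta .$$

The symmetric argument, with its own switches, compares $E(w'+\hat o)$ with $E(W+\hat o)$. So the outputs in $E(w+\hat o)$ and $E(w'+\hat o)$ are at distance $O(\sqrt{s/N})$. These experiments have norms $g(x)$ and $g(y)$, and no number is a $c$-approximation of both. Hence $s=\Omega(N)$.

In random order, each of these two placements occurs with probability at least $\beta=L^{-\max(|x|,|y|)}$. An algorithm with failure probability at most $\beta/3$ fails with probability at most $1/3$ in each of the two experiments, so the same bound follows. □

## 4 Consequences for Particular Dominances

On $0/1$ values a layered aggregator equals its base. Theorems 2 and 3 therefore apply to it for every $M\ge1$, and match Corollary 1. In the following examples each index has at most $k$ values, for fixed $k$, and square brackets denote multisets.

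- **Maximum.** The zeros of the base are the records without a $1$, so $\Lambda$ is generated by $[0]$. The base is closed and $\rho=1$, in agreement with [7].
- **Minimum and median.** We have $[1]=[0,1]-[0]=[0,0,1]-[0,0]$. So the minimum is not closed for $k\ge2$, and the median is not closed for $k\ge3$.
- **Mean.** The lattice is the same as for the maximum. The base is closed, and $\rho=k$ is attained by $[1]$ and $[1,0,\dots,0]$. Simply adding all the values is thus optimal in one pass and sublinear space, whereas two passes give $1+\epsilon$.
- **Order statistics.** Read missing values as $0$, sort them as $a_{(1)}\ge\dots\ge a_{(k)}$, and let $g=\sum_r c_ra_{(r)}$. Suppose the partial sums $H_r=c_1+\dots+c_r$ are nonnegative, with $H_0=0$. The base takes the value $H_r$ on records with $r$ ones. Put $q=\gcd\{r:H_r=0\}$, so that $\Lambda$ is generated by $[0]$ and $q\cdot[1]$. The norm is closed exactly when $H_r=0$ for all multiples $r\le k$ of $q$. In that case $\rho$ is the largest ratio $H_r/H_{r'}$ with $r-r'\in q\mathbb Z$.

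The example in the introduction has $(H_1,H_2,H_3)=(1,0,\lambda)$. It is not closed for $\lambda=0$, and has $\rho=\max(\lambda,1/\lambda)$ for $\lambda>0$. Every real number at least $1$ therefore occurs as a one-pass threshold.

Our last example shows why more than two parties are needed. Suppose each index receives either no letters or exactly three, the letters being points of a finite plane. We count the indices whose three letters are not the three points of a line.

In the Fano plane, the points are the nonzero vectors of $\mathbb F_2^3$, and three of them form a line exactly when they sum to zero. This aggregator is closed with $\rho=1$, so the count has a one-pass $(1+\epsilon)$-approximation in poly-logarithmic space.

In the affine plane $\mathbb F_3^2$, the four lines through a point $v$, minus three parallel lines, sum to $[v,v,v]$. This aggregator is not closed, so testing the count for zero needs $\Omega(N/p)$ bits.

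Yet two parties can perform that test cheaply, however the tuples are divided. Each first checks that its share of every record is a sub-multiset of a line. For each index, it then writes down its point if it holds one, the missing point of the line if it holds two, and a blank otherwise. The count is zero exactly when the checks pass and the two lists are equal. Testing equality takes $O(\log N)$ bits of randomized communication.

## 5 Conclusion

For bounded aggregators on finite alphabets, and for layered norms of a fixed number of signals, the zeros of the aggregator determine what can be estimated. Either a linear sketch gives the best one-pass factor and a second pass gives $1+\epsilon$, or the product of space and passes must be linear even in random order.

Our constants depend on the size of the identity (1), so the classification is not uniform over aggregators that change with $N$. Closed aggregators that are neither bounded nor layered can also be hard for other reasons, as the third frequency moment shows [1]. Finally, our proofs use absent indices and interleaved signals. We leave open whether the linear bounds persist when every index must occur, or when each signal arrives as one contiguous block.
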